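\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\br}{\langle}{\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tg}{\widetilde\gamma}
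\newcommand{\tx}{\widetilde x}

\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}
\newlist{hypothesis}{enumerate}{1}
\setlist[hypothesis]{label={\textup{(H\arabic*)}}, ref={\textup{(H\arabic*)}}, leftmargin=*}

\title{A fragmentation cascade in a Cucker--Smale mean field game with free final time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article studies the equilibria of lowest potential of a mean field game in which a crowd leaves a room, each agent paying a Cucker--Smale cost for not walking at the velocity of their neighbors. The room is planar, smooth, and uniformly convex. The crowd starts closer to the boundary than its smallest radius of curvature, with a density that is bounded above, and bounded below on some open set. The interaction has range $\eps$ and acts on smooth flows as a viscosity $\nu$. For kernels decaying at least like a power $\alpha>5$, we prove that the interaction raises the minimal potential by an amount of order $\min\{\nu,\nu^{3/4}\eps^{1/2},\nu^{1/2}\eps^{1/2},1\}$, so that any fixed viscosity disappears as $\eps\to0$. For the algebraic Cucker--Smale kernels with $\alpha>10$ and for $\eps^2\ll\nu\ll\eps^{-1}$, we prove that every minimizer undergoes a fragmentation cascade: from an explicit onset time until a fixed positive time, the part of the crowd whose density is bounded below consists, in a statistical sense, of almost rigid flocks of width of order $(\nu\eps)^{1/3}t^{-2/3}$. For rotation invariant data in the same range of $\nu$, we show that minimizers break the symmetry and that the game has a continuum of equilibria.
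\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, have often been used to describe pedestrians who anticipate each other's motion (see, e.g., \cite{LW, MS}). In most of these models agents react only to positions. Motivated by the flocking model of Cucker and Smale \cite{CS}, Santambrogio and Shim \cite{SS} introduced a game in which agents pay for differences of velocity with their neighbors. They obtained equilibria as minimizers of a potential and studied their regularity. Mazanti, Pfeiffer, and Sadeghi Arjmand \cite{MPS} recently treated general pairwise interactions and agents who leave the game upon reaching a target. They identified equilibria with critical points of the potential, proved that a minimizer exists, and left uniqueness open. These results do not say what the crowd looks like when the interaction is strong, and in particular whether it forms one flock, several, or none. Our aim is to answer this question for the evacuation of a convex room with an interaction of short range.

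We consider the instance of the game of \cite{MPS} in which agents move in a convex set $\Omega\subset\R^2$ and an agent with trajectory $\gamma$ pays
\begin{equation}
\label{eq:intro-cost}
\frac12\int_0^{+\infty}\abs{\dot\gamma}^2\diff t+\frac{\tau(\gamma)}2
+\frac{\nu}{\eps^4}\int\!\!\int_0^{\tau(\gamma)\wedge\tau(\tg)}\eta\Bigl(\frac{\gamma-\tg}{\eps}\Bigr)\abs{\dot\gamma-\dot{\tg}}^2\diff t\diff Q(\tg).
\end{equation}
Here $\tau(\gamma)$ is the time at which $\gamma$ reaches $\partial\Omega$, $Q$ is the distribution of trajectories, and $\eps$ is the range of the interaction. For a radial kernel and a smooth flow with density $m$ and velocity $u$, the mean interaction cost formally tends as $\eps\to0$ to a multiple of $\nu\iint m^2\abs{\nabla u}^2$, so $\nu$ plays the role of a viscosity. Without interaction, each agent walks straight to the nearest point of $\partial\Omega$. These paths fan out, and hence compete with alignment.

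One might expect a smooth compromise, governed by a viscous MFG system. The following heuristic suggests a cheaper one. If the crowd is cut into rigid pieces of width $\ell$, headings are wrong by about $\ell$, which costs $t\ell^2$ over a time $t$. A proportion $\eps/\ell$ of the pairs of neighbors is cut, and moving these pairs out of range within time $t$ costs $\nu\eps/(\ell t)$. The two terms balance for
\begin{equation}
\label{eq:intro-ell}
\ell(t)=(\nu\eps)^{1/3}\,t^{-2/3}.
\end{equation}
Since slow separations are cheaper than fast ones, the pieces should keep splitting as time goes on.

In this paper, we prove that minimizers of the potential behave in this way. We assume that $\Omega$ is smooth and uniformly convex, and that the crowd starts closer to $\partial\Omega$ than the smallest radius of curvature, with a density bounded above everywhere and bounded below on some open set. Our first result (Theorem~\ref{thm:scaling}) holds for every kernel that is positive on the unit ball and decays at least like $\abs z^{-\alpha}$ with $\alpha>5$. It states that, for small $\eps$ and all $\nu>0$, the minimal potential exceeds its value without interaction by an amount comparable to
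\[
\min\bigl\{\nu,\ \nu^{3/4}\eps^{1/2},\ \nu^{1/2}\eps^{1/2},\ 1\bigr\}.
\]
In particular, for fixed $\nu$ the viscous term leaves no trace in the limit $\eps\to0$.

This quantity is dominated by an initial layer of duration $t_*=\max\{\eps^{1/2}\nu^{-1/4},\eps^{1/2}\nu^{1/2}\}$, and it does not determine what happens later. Our main results concern later times, for kernels comparable to the Cucker--Smale weight $(1+\abs z^2)^{-\alpha/2}$ with $\alpha>10$. They hold for every minimizer and every $t$ between a multiple of $t_*$ and a fixed positive time. We show that the excess cost paid after time $t$ is comparable to $t\ell(t)^2$ (Theorem~\ref{thm:local}), and we deduce that $\ell(t)$ is the width of the flocks (Theorem~\ref{thm:flocks}). To describe the latter result, take two agents who start side by side at a distance $r\in[\eps(1+\nu),\ell(t)]$, in the region where the density is bounded below. With probability at least of order $r/\ell(t)$, their relative position at time $t$ has changed by at least a multiple of $t\ell(t)$. Outside an event whose probability is of the same order, it has changed by no more than the much smaller amount $\sqrt{\eps\ell(t)}$. For $\nu=1$, for instance, the width of the flocks decreases from order $1$ at time $\eps^{1/2}$ to order $\eps^{1/3}$ at times of order one. Finally, for rotation invariant data and $\eps^2\ll\nu\ll\eps^{-1}$, we show that there is a symmetric equilibrium but that no minimizer is symmetric (Theorem~\ref{thm:symmetry}). Uniqueness thus fails, although without interaction every agent has a unique optimal trajectory.

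The main difficulty lies in Theorem~\ref{thm:local}. One cannot follow a minimizer up to time $t$ and then restart an explicit construction, because this would cost the initial layer a second time. We modify the past instead. During $[t/2,t]$ we open randomly placed cracks in the unknown minimizer, at all dyadic spacings between $\ell(t)$ and $\ell(t_*)$, giving wider openings to the sparser cracks. Few agents are affected, and the openings are wide enough for a fast and cheap cascade to start at time $t$.

Let us comment on related work and on the ideas we borrow. For the Cucker--Smale differential equations and their variants, conditions for flocking under short-range communication are given in \cite{MPT}, and the splitting into clusters is analyzed on the line in \cite{Chen, ZZ}. In those models agents do not optimize, and clusters result from the initial velocities. Other MFG models of flocking, in which agents have inertia, are studied in \cite{BC, GH}. We are not aware of an earlier scaling law or estimate on the size of flocks for the games of \cite{SS, MPS}. The balance leading to \eqref{eq:intro-ell} is analogous to Grady's estimate of the size of the fragments of an expanding solid \cite{Grady}, here with a fracture energy that depends on the opening time. Our lower bounds use sums of truncated differences along lines, as in the nonlocal approximation of free discontinuity problems \cite{Gobbino, Lipton}. Dyadic refinement constructions go back to Kohn and M\"uller \cite{KM}. The plan of upgrading a global scaling law to local energy bounds, in order to describe minimizers, follows Conti \cite{Conti} (see also \cite{ACO}), and averaging over shifts of a grid is a classical device.

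The paper is organized as follows. Section~\ref{sec:model} introduces the model and the assumptions. Section~\ref{sec:lower} proves lower bounds valid for every motion of the crowd, and Section~\ref{sec:upper} constructs a cascade and proves the scaling law. Section~\ref{sec:local} studies minimizers at later times, and Section~\ref{sec:symmetry} treats symmetric data.

\medskip

\noindent\textbf{Notation.} We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the data $\Omega$, $d_0$, $U$, $M$, $\alpha$ of Section~\ref{sec:model}, and $A\asymp B$ if $A\lesssim B\lesssim A$. All constants have the same dependence, and in particular do not depend on $\eps$, $\nu$, or $t$. Throughout the paper, $\nu>0$ and $0<\eps\le\eps_0$, where $\eps_0$ is a small constant. For $z\in\R^2$ and $\theta\in\R$ we set
\[
\br z=1+\abs z/\eps,\qquad \omega(\theta)=(\cos\theta,\sin\theta),\qquad \omega^\perp(\theta)=(-\sin\theta,\cos\theta).
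\]
The open disk of center $x$ and radius $r$ is $B(x,r)$, and $a\wedge b=\min\{a,b\}$. When two agents are considered, a tilde marks the quantities attached to the second one.

\section{Mean field game model with short-range alignment}
\label{sec:model}

Let $\Gamma=\mathcal C(\R_+;\overline\Omega)$, with the topology of locally uniform convergence, and let $\tau(\gamma)=\inf\{t\ge0\mid\gamma(t)\in\partial\Omega\}$. The cost \eqref{eq:intro-cost} is $F(\gamma,Q)=L(\gamma)+\int H(\gamma,\tg)\diff Q(\tg)$, where
\[
L(\gamma)=\frac12\int_0^{+\infty}\abs{\dot\gamma}^2\diff t+\frac{\tau(\gamma)}2,\qquad
H(\gamma,\tg)=\frac\nu{\eps^4}\int_0^{\tau\wedge\widetilde\tau}\eta\Bigl(\frac{\gamma-\tg}\eps\Bigr)\abs{\dot\gamma-\dot{\tg}}^2\diff t.
\]
We set $L=+\infty$ on curves that are not absolutely continuous, and $H(\gamma,\tg)=+\infty$ if $L(\gamma)$ or $L(\tg)$ is infinite. Given a probability measure $m_0$ on $\Omega$, let $\mathcal P_{m_0}$ be the set of probability measures on $\Gamma$ under which $\gamma(0)$ has law $m_0$. The potential of the game is
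\[
\mathcal J(Q)=2\int L\diff Q+\iint H\diff Q\diff Q.
\]

\begin{definition}
An \emph{equilibrium} is a measure $Q\in\mathcal P_{m_0}$ with $\mathcal J(Q)<+\infty$ such that $Q$-almost every $\gamma$ minimizes $F(\cdot,Q)$ among the curves starting at $\gamma(0)$. A \emph{minimizer} is a minimizer of $\mathcal J$ on $\mathcal P_{m_0}$.
\end{definition}

We use the following assumptions, in which $M\ge1$ is a constant.

\begin{hypothesis}
\item\label{H:room} $\Omega\subset\R^2$ is open, bounded, and convex, and $\partial\Omega$ is smooth with positive curvature $\kappa$.
\item\label{H:crowd} There are $d_0<1/\max\kappa$ and a nonempty open set $U\subset\{x\in\Omega\mid d(x)<d_0\}$, where $d$ is the distance to $\partial\Omega$, such that $m_0$ is concentrated on $\{d\le d_0\}$ and
\[
m_0(B(x,\eps))\le M\eps^2\quad\text{for }x\in\R^2,\qquad m_0(B(x,\eps/8))\ge\eps^2/M\quad\text{for }x\in U.
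\]
\item\label{H:kernel} $\eta\colon\R^2\to\R_+$ is continuous and even, $\eta(z)\ge1/M$ for $\abs z\le1$, and $\eta(z)\le M(1+\abs z)^{-\alpha}$ for all $z$, where $\alpha>5$.
\item\label{H:CS} The exponent in \ref{H:kernel} satisfies $\alpha>10$, and $\eta(z)\ge(1+\abs z)^{-\alpha}/M$ for all $z$.
\end{hypothesis}

Assumptions \ref{H:room}--\ref{H:kernel} are in force everywhere, while \ref{H:CS} is used only in Section~\ref{sec:local}. The inequalities in \ref{H:crowd} hold if $m_0$ has a bounded density that is bounded below near $\overline U$. They also allow for empirical measures (see Remark~\ref{remk:N}).

This game satisfies assumptions (H1)--(H6) of \cite{MPS}. We can thus use the following facts, taken from Corollary~3.9, Theorems~3.19 and 3.23, Lemma~3.24, Theorem~3.25 and its proof, and Proposition~4.8 of that reference.

\begin{proposition}[\cite{MPS}]
\label{prop:MPS}
The potential $\mathcal J$ is finite exactly when $\int L\diff Q$ is finite. Its sublevel sets in $\mathcal P_{m_0}$ are weakly compact, and it has a minimizer. If $Q,Q'\in\mathcal P_{m_0}$ have finite potential, the derivative of $\mathcal J$ at $Q$ in the direction $Q'-Q$ is $2\int F(\cdot,Q)\diff(Q'-Q)$. The measure $Q$ is an equilibrium if and only if this derivative is nonnegative for every such $Q'$. In particular, minimizers are equilibria.
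\end{proposition}

Let us describe the geometry of the room. Fix $d_0<d_1<d_2<d_3<1/\max\kappa$, let $\Sigma=\{x\in\overline\Omega\mid d(x)\le d_3\}$, and let $\xi(\theta)$ be the point of $\partial\Omega$ with outer normal $\omega(\theta)$. By Blaschke's rolling theorem \cite[Section~3.2]{Schneider}, a disk of radius $1/\max\kappa$ rolls freely inside $\overline\Omega$. Hence
\begin{equation}
\label{eq:coordinates}
x=\xi(\theta)-d\,\omega(\theta),\qquad\text{with}\quad\partial_\theta x=(1/\kappa-d)\,\omega^\perp(\theta),
\end{equation}
defines smooth bi-Lipschitz coordinates $(\theta,d)\in(\R/2\pi\mathbb Z)\times[0,d_3]$ on $\Sigma$. The \emph{free velocity} $v=-\nabla d=\omega(\theta)$ is smooth and Lipschitz continuous on $\Sigma$, and $(Dv)v=0$. We extend $v$ to $\overline\Omega$ as a Borel unit field pointing to a nearest boundary point. Since $\Omega$ lies on one side of each of its tangent lines,
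\begin{equation}
\label{eq:concave}
d(\tx)\le d(x)-v(x)\cdot(\tx-x)\qquad\text{for all }x,\tx\in\overline\Omega.
\end{equation}

If $L(\gamma)<+\infty$, we define the \emph{deviation} of $\gamma$ by $w_\gamma=\dot\gamma-v(\gamma)$ on $[0,\tau)$ and $w_\gamma=\dot\gamma$ afterwards. By \eqref{eq:concave}, $(d\circ\gamma)'=-v(\gamma)\cdot\dot\gamma$ almost everywhere. Expanding the squares and using \eqref{eq:concave} once more, we get, for $t\le\tau$,
\begin{equation}
\label{eq:calibration}
\int_t^\tau\abs{w_\gamma}^2\diff s=\int_t^\tau\bigl(\abs{\dot\gamma}^2+1\bigr)\diff s-2d(\gamma(t))\le\int_t^\tau\abs{\dot\gamma(s)-v(\gamma(t))}^2\diff s.
\end{equation}
For $Q\in\mathcal P_{m_0}$ of finite potential, we set
\begin{gather*}
P_Q(t)=\int\abs{w_\gamma(t)}^2\diff Q+\frac\nu{\eps^4}\iint\one_{t<\tau\wedge\widetilde\tau}\,\eta\Bigl(\frac{\gamma(t)-\tg(t)}\eps\Bigr)\abs{\dot\gamma(t)-\dot{\tg}(t)}^2\diff Q\diff Q,\\
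\En_t(Q)=\int_t^{+\infty}P_Q(s)\diff s,\qquad\En(Q)=\En_0(Q),\qquad I(t)=\int_0^t\sqrt{P_Q(s)}\diff s\le\sqrt{t\,\En(Q)}.
\end{gather*}
By \eqref{eq:calibration}, $\mathcal J(Q)=2\int d\diff m_0+\En(Q)$. The first term is the minimal potential without interaction, and we call $\En$ the \emph{excess}. The mean cost $\int F(\cdot,Q)\diff Q$ exceeds $\int d\diff m_0$ by an amount between $\En(Q)/2$ and $\En(Q)$. We shall also use
\[
W_t(\gamma)=\int_0^t\abs{w_\gamma}\diff s,\qquad G_t(\gamma,\tg)=\int_0^{t\wedge\tau\wedge\widetilde\tau}\eta\Bigl(\frac{\gamma-\tg}\eps\Bigr)^{1/2}\abs{\dot\gamma-\dot{\tg}}\diff s,
\]
for which Minkowski's inequality gives
\begin{equation}
\label{eq:Minkowski}
\norm{W_t}_{L^2(Q)}\le I(t),\qquad\norm{G_t}_{L^2(Q\otimes Q)}\le\eps^2I(t)/\sqrt\nu.
\end{equation}

Finally, the scales of the cascade are
\begin{equation}
\label{eq:scales}
\ell_*=\sqrt\nu\wedge1,\qquad t_*=\Bigl(\frac{\nu\eps}{\ell_*^3}\Bigr)^{1/2},\qquad\ell(t)=\Bigl(\frac{\nu\eps}{t^2}\Bigr)^{1/3}=\ell_*\Bigl(\frac{t_*}t\Bigr)^{2/3}.
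\end{equation}
If $\eps^2\le\nu\le\eps^{-1}$, then $t_*\le1$, and $\eps\le\ell(t)\le\ell_*$ for $t\in[t_*,1]$.

\section{Lower bounds}
\label{sec:lower}

In this section, $Q$ is any element of $\mathcal P_{m_0}$ of finite potential. Fix $x_0\in U$ and let $n=\omega^\perp(\theta(x_0))$ be the direction transverse to the free motion at $x_0$. We write $B_j=B(x_0,jr_0)$, where $r_0\le1$ is so small that $\overline{B_4}\subset U$ and $n\cdot(Dv)n\gtrsim1$ on $B_4$. This is possible by \eqref{eq:coordinates}. Fix $c_1\in(0,1]$ such that the closed $3c_1$-neighborhood of $B_4$ lies in the interior of $\Sigma$, and let $t_0=c_1/2$.

We study the displacement $X_t(\gamma)=\gamma(t)-\gamma(0)$. Agents who have left no longer interact, so we also need its truncation
\[
Y_t(\gamma)=\chi\Bigl(\sup_{s\le t}\abs{X_s(\gamma)}\Bigr)X_t(\gamma),
\]
where $\chi=1$ on $[0,c_1]$, $\chi=0$ on $[2c_1,+\infty)$, and $\chi$ is affine in between. Note that $\abs{Y_t-\widetilde Y_t}\le3\sup_{s\le t}\abs{X_s-\widetilde X_s}$.

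\begin{lemma}
\label{lemm:neighbors}
Let $0<t\le t_0$.
\begin{enumerate}
\item If $\gamma(0)\in B_4$ and $L(\gamma)<+\infty$, then $\abs{X_t-tv(\gamma(0))}+\abs{Y_t-tv(\gamma(0))}\lesssim W_t$. Moreover, $X_t=Y_t$ if $W_t\le c_1/2$.
\item Let $(\gamma,\tg)$ be a random pair whose law is $\lesssim\eps^{-2}Q\otimes Q$, and whose starting points lie in $B_4$ at distance at most $\eps/2$ from each other. Then, for every $\zeta>0$,
\[
\E\bigl[\abs{Y_t-\widetilde Y_t}\wedge\zeta\bigr]\lesssim\frac{\eps I(t)}{\sqrt\nu}+\frac{\zeta I(t)^2}\nu.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\abs{X_s}\le t+W_t$ for $s\le t$. If $W_t>c_1/2$, then $t\le W_t$ and the estimate follows. Otherwise $X_t=Y_t$, and $\gamma$ stays in the interior of $\Sigma$ up to time $t$. Since $(Dv)v=0$, the derivative of $v(\gamma)$ is $Dv(\gamma)w_\gamma$, so $\abs{v(\gamma(s))-v(\gamma(0))}\lesssim W_t$. It remains to integrate $\dot\gamma=v(\gamma)+w_\gamma$.

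(b) Suppose that $\sqrt M\,G_t<\eps/2$. As long as $\abs{X_s-\widetilde X_s}\le\eps/2$, the two agents are within distance $\eps$ and the kernel is at least $1/M$. By continuity,
\[
\abs{X_s-\widetilde X_s}\le\sqrt M\,G_t<\eps/2\qquad\text{for all }s\le t\wedge\tau\wedge\widetilde\tau.
\]
If $\tau\wedge\widetilde\tau\ge t$, this gives $\abs{Y_t-\widetilde Y_t}\lesssim G_t$. If not, then at time $\tau\wedge\widetilde\tau$ one agent has moved by at least $3c_1$ and the other by at least $3c_1-\eps/2\ge2c_1$, so that $Y_t=\widetilde Y_t=0$. Whatever the size of $G_t$, we therefore have
\[
\abs{Y_t-\widetilde Y_t}\wedge\zeta\lesssim G_t+\zeta G_t^2/\eps^2.
\]
The conclusion follows, since $\E[G_t^2]\lesssim\eps^2I(t)^2/\nu$ by \eqref{eq:Minkowski}.
\end{proof}

We next compare agents who are not neighbors. For $x\in B_3$, let $Q_x$ be the measure $Q$ conditioned on $\gamma(0)\in B(x,\eps/8)$.

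\begin{definition}
\label{def:pairs}
For $y\in\R^2$ with $\abs y\le r_0$, the symbols $\Prob_y$ and $\E_y$ refer to the following experiment: draw $x$ uniformly in $B_2$, and then draw $\gamma$ and $\tg$ independently, with laws $Q_x$ and $Q_{x+y}$.
\end{definition}

By \ref{H:crowd}, the laws of $\gamma$ and of $\tg$ under $\Prob_y$ are $\lesssim Q$.

\begin{lemma}
\label{lemm:chains}
There are constants $c_2,C_2>0$ such that the following holds for $0<t\le t_0$.
\begin{enumerate}
\item If $\eps\le\abs y\le r_0$ and $\zeta>0$, then
\[
\E_y\bigl[\abs{Y_t-\widetilde Y_t}\wedge\zeta\bigr]\lesssim\abs y\Bigl(\frac{I(t)}{\sqrt\nu}+\frac{\zeta I(t)^2}{\nu\eps}\Bigr).
\]
\item If $C_2\eps\le r\le r_0$ and $I(t)\le tr/C_2$, then
\[
\Prob_{rn}\bigl(\abs{X_t-\widetilde X_t}\ge c_2tr\text{ and }\abs{Y_t-\widetilde Y_t}\ge c_2tr\bigm|x\in B_1\bigr)\ge1/2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
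(a) Let $N=\lceil4\abs y/\eps\rceil$. Given $x$, draw independent curves $\gamma_0,\dots,\gamma_N$, where $\gamma_j$ has law $Q_{x+jy/N}$. Consecutive curves start at distance at most $\eps/2$. Given $x$, their joint law has density $\lesssim\eps^{-4}$ with respect to $Q\otimes Q$. For a fixed pair of curves, this density vanishes unless $x$ lies in a set of area $\lesssim\eps^2$. Thus Lemma~\ref{lemm:neighbors}(b) applies to each pair $(\gamma_{j-1},\gamma_j)$. We add the $N$ estimates, using the subadditivity of $s\mapsto s\wedge\zeta$.

(b) By the choice of $r_0$, there is $c_2>0$ with $\abs{v(x+rn)-v(x)}\ge2c_2r$ for $x\in B_1$. By Lemma~\ref{lemm:neighbors}(a) and \eqref{eq:Minkowski}, the distances from $X_t$ and $Y_t$ to $tv(x)$, and from $\widetilde X_t$ and $\widetilde Y_t$ to $tv(x+rn)$, have conditional expectations $\lesssim I(t)+t\eps\le2tr/C_2$. For $C_2\ge1$ large enough, their sum is at most $c_2tr$ with conditional probability at least $1/2$.
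\end{proof}

The two parts of the lemma show that, on a length $r$, the crowd must deviate from the free motion, stretch, or break. These options give the three terms in the next bound.

\begin{corollary}
\label{coro:lower}
For $0<t\le t_0$ and $C_2\eps\le r\le r_0$, we have
\[
I(t)\gtrsim\min\bigl\{tr,\ t\sqrt\nu,\ \sqrt{\nu\eps/r}\bigr\}.
\]
\end{corollary}

\begin{proof}
We may assume that $I(t)\le tr/C_2$. Lemma~\ref{lemm:chains} with $y=rn$ and $\zeta=c_2tr$ then gives $tr\lesssim rI(t)/\sqrt\nu+tr^2I(t)^2/(\nu\eps)$. One of the two terms on the right is therefore $\gtrsim tr$.
\end{proof}

\section{Construction of a cascade and scaling law}
\label{sec:upper}

We now construct motions of low cost. In view of Section~\ref{sec:local}, they are allowed to start anywhere in $\Omega$. We assume that $\eps^2\le\nu\le\eps^{-1}$ in Sections~\ref{sec:fields} and \ref{sec:cascade}. We also fix exponents
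\begin{equation}
\label{eq:exponents}
p\in(1,\alpha-4),\qquad\sigma=\alpha-4-p>0,\qquad\text{with }p<\alpha/2-4\text{ if }\alpha>10.
\end{equation}

\subsection{Piecewise constant velocity fields}
\label{sec:fields}

Let $\ell_0$ be the largest number of the form $2\pi/N$, with $N$ a positive integer, such that $\ell_0\le c_3\ell_*$. The small constant $c_3\le1$ is chosen in Lemma~\ref{lemm:expansive}. Set $\ell_k=2^{-k}\ell_0$, so that $\ell_k\asymp2^{-k}\ell_*$. Given a depth $\rho\in[d_1,d_2]$ and shifts $\varphi_k\in\R/2\pi\mathbb Z$, let $q_k(\theta)$ be the largest point of the grid $\mathcal G_k=\varphi_k+\ell_k\mathbb Z$ not exceeding $\theta$, and define
\[
b_k(x)=\begin{cases}\omega\bigl(q_k(\theta(x))\bigr)&\text{if }d(x)<\rho,\\0&\text{otherwise,}\end{cases}\qquad k\ge0.
\]
Thus $b_k$ translates rigidly each of the sectors into which $\mathcal G_k$ cuts the layer $\{d<\rho\}$. For the initial stage, we set $b_{-1}=0$ if $\nu>1$. If $\nu\le1$, we set $b_{-1}=f(d)v$, where $f=1$ on $[0,d_1]$, $f=0$ on $[d_2,+\infty)$, and $f$ is affine in between. In both cases $b_{-1}$ is Lipschitz continuous. Let
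\[
T=1+2d_3,\qquad\beta_k(x,\tx)=\abs{b_k(x)-b_k(\tx)}.
\]
Our first lemma says that, under any combination of these fields, two agents end up at a distance comparable to the total length of their relative motion plus their initial distance.

\begin{lemma}
\label{lemm:expansive}
If $c_3$ is small enough, then, for all $x,\tx\in\Omega$ and all nonnegative numbers $(A_k)_{k\ge-1}$ with sum at most $T$,
\[
\abs[\Big]{x-\tx+\sum_kA_k\bigl(b_k(x)-b_k(\tx)\bigr)}\gtrsim\abs{x-\tx}+\sum_kA_k\beta_k(x,\tx).
\]
\end{lemma}

\begin{proof}
Choose $c_4\in(0,d_3-d_2]$ such that points of $\Sigma$ at distance at most $c_4$ have angles $\theta$ differing by at most $1/20$. We take $c_3\le\min\{1/20,c_4/(4T)\}$.

\emph{Case 1: $\abs{x-\tx}>c_4$.} For every nonincreasing function $f\ge0$, \eqref{eq:concave} gives
\[
\bigl(f(d)v(x)-f(\widetilde d)v(\tx)\bigr)\cdot(x-\tx)\ge\bigl(f(d)-f(\widetilde d)\bigr)(\widetilde d-d)\ge0.
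\]
Each $b_k$ differs by at most $\ell_0$ from a field of the form $f(d)v$. The left-hand side in the statement is thus at least $\abs{x-\tx}-2T\ell_0\ge c_4/2$, while the right-hand side is bounded.

\emph{Case 2: $\abs{x-\tx}\le c_4$.} If $d,\widetilde d\ge d_2$, all the fields vanish at both points. Otherwise $x,\tx\in\Sigma$, and we choose real representatives of their angles with $\abs{\theta-\widetilde\theta}\le1/20$. Each field has the form $b_k=f(d)\omega(q(\theta))$, with $f\ge0$ nonincreasing, $q$ nondecreasing, and $\abs{q(\theta)-\theta}\le1/20$. We can write
\begin{align*}
x-\tx&=\int_{\widetilde\theta}^{\theta}\Bigl(\frac1{\kappa(\vartheta)}-d\Bigr)\omega^\perp(\vartheta)\diff\vartheta+(\widetilde d-d)\,\omega(\widetilde\theta),\\
b_k(x)-b_k(\tx)&=f(d)\int_{q(\widetilde\theta)}^{q(\theta)}\omega^\perp(\vartheta)\diff\vartheta+\bigl(f(d)-f(\widetilde d)\bigr)\omega(q(\widetilde\theta)).
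\end{align*}
Let $s_1$ and $s_2$ be the signs of $\theta-\widetilde\theta$ and $\widetilde d-d$, the sign of $0$ being $1$. All these vectors lie in the convex cone generated by $s_1\omega^\perp(\vartheta)$ and $s_2\omega(\vartheta)$ for $\abs{\vartheta-\theta}\le1/10$. This cone has opening $\pi/2+1/5<2\pi/3$. Projecting on its axis, we see that the norm of a sum of its elements is at least half the sum of their norms.
\end{proof}

The parameters will be chosen at random. If $\rho$ is uniform in $[d_1,d_2]$ and $\varphi_k$ is uniform, then
\begin{equation}
\label{eq:random}
\Prob\bigl(\one_{d(x)<\rho}\ne\one_{d(\tx)<\rho}\bigr)\lesssim\abs{x-\tx},\qquad
\E\abs[\big]{\omega(q_k(\theta))-\omega(q_k(\widetilde\theta))}\lesssim\abs{x-\tx},
\end{equation}
for $x,\tx\in\Omega$ and $x,\tx\in\Sigma$, respectively. The second bound holds because $q_k$ is monotone and $\E[q_k(\theta)-q_k(\widetilde\theta)]=\theta-\widetilde\theta$.

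\subsection{The cascade}
\label{sec:cascade}

We pass from $b_{k-1}$ to $b_k$ during a stage of duration $\delta_k$. The new cracks open slowly at first, and faster once their two sides interact less.

\begin{lemma}
\label{lemm:cascade}
Let $(\delta_k)_{k\ge0}$ be positive numbers with $\delta_0\le1$ and infinite sum. There are curves $\varsigma_x\in\Gamma$ with $\varsigma_x(0)=x$, depending measurably on $x\in\Omega$, $\rho$, and the shifts, such that
\begin{align}
\int_0^{+\infty}\abs{w_{\varsigma_x}}^2\diff s&\lesssim\sum_{k\ge0}\delta_k\ell_k^2+\one_{d(x)\ge d_1},\label{eq:cascade-kinetic}\\
\eps^2H(\varsigma_x,\varsigma_{\tx})&\lesssim\delta_0\ell_0^2\br{x-\tx}^{2-\alpha}+\sum_{k\ge0}\frac\nu{\ell_k\delta_k}\,\beta_k(x,\tx)\br{x-\tx}^{-3-\sigma}.\label{eq:cascade-pair}
\end{align}
\end{lemma}

\begin{proof}
Divide $\R_+$ into consecutive stages of lengths $\delta_0,\delta_1,\dots$ We define weights $a_k\colon\R_+\to[0,1]$, $k\ge-1$, and their primitives $A_k(s)=\int_0^sa_k$ as follows. On stage $k\ge0$,
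\[
a_k=\dot A_k=\min\Bigl\{1,\ \frac{\eps}{(p-1)\ell_k\delta_k}\Bigl(1+\frac{\ell_kA_k}\eps\Bigr)^p\Bigr\},\qquad a_{k-1}=1-a_k,
\]
and all other weights vanish. Without the minimum, the solution $A_k$ of this equation would blow up exactly at the end of the stage. The second term in the minimum is therefore at least $1$ from then on, and
\begin{equation}
\label{eq:profile}
a_k(s)\lesssim\frac\eps{\ell_k\delta_k}\Bigl(1+\frac{\ell_kA_k(s)}\eps\Bigr)^p\qquad\text{for all }s\ge0,\ k\ge0.
\end{equation}
Let $\varsigma_x(s)=x+\sum_kA_k(s)b_k(x)$ for $s\le T$, continue with velocity $(1,0)$ for $s>T$, and stop the curve when it first reaches $\partial\Omega$.

If $d(x)<\rho$, the component of the velocity along $v(x)$ is nonnegative on stage $0$ and at least $1/2$ afterwards, up to time $T$. By \eqref{eq:concave}, such an agent leaves before time $T$. All the agents present after time $T$ have the same velocity, so no interaction is paid after that time, and everyone leaves in bounded time. If $d(x)<d_1$, then $\abs{\dot\varsigma_x-v(x)}\lesssim\ell_k$ on stage $k$ until the exit (for $k=0$ and $\nu>1$, note that $\ell_0\asymp1$). Now \eqref{eq:cascade-kinetic} follows from \eqref{eq:calibration}.

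Fix $x,\tx$ and write $R=\br{x-\tx}$. At most two weights are nonzero at a given time, so Lemma~\ref{lemm:expansive} and \ref{H:kernel} give
\[
H(\varsigma_x,\varsigma_{\tx})\lesssim\frac\nu{\eps^4}\sum_{k\ge-1}\int_0^T\Bigl(R+\frac{\beta_kA_k}\eps\Bigr)^{-\alpha}a_k^2\beta_k^2\diff s.
\]
The term $k=-1$ is present only if $\nu\le1$, in which case $\nu\asymp\ell_0^2$. Since $\beta_{-1}\lesssim\eps R$, it yields the first term of \eqref{eq:cascade-pair}. For $k\ge0$, either $\beta_k=0$ or $\beta_k\ge\ell_k/2$. In the second case, we bound one factor $a_k$ by \eqref{eq:profile} and use the other to change variables to $S=\beta_kA_k/\eps$. The integral is then
\[
\lesssim\frac{\eps^2\beta_k}{\ell_k\delta_k}\int_0^{+\infty}(R+S)^{-\alpha}(1+S)^p\diff S\lesssim\frac{\eps^2\beta_k}{\ell_k\delta_k}R^{p+1-\alpha},
\]
and $p+1-\alpha=-3-\sigma$.
\end{proof}

We shall integrate these bounds against measures $\mu$ on $\Omega$, of mass at most $1$, such that
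\begin{equation}
\label{eq:count}
(\mu\otimes\mu)\bigl(\abs{x-\tx}\le R\eps\bigr)\lesssim R^2\eps^2\qquad\text{for all }R\ge1.
\end{equation}
By \ref{H:crowd}, $m_0$ is such a measure. Summing over dyadic values of $\br{x-\tx}$, we see that \eqref{eq:count} implies, for each fixed $m>2$ and all $g\ge1$,
\begin{equation}
\label{eq:sums}
\iint\br{x-\tx}^{-m}\diff\mu\diff\mu\lesssim\eps^2,\qquad
\iint\br{x-\tx}\bigl(\br{x-\tx}+g\bigr)^{-3-\sigma}\diff\mu\diff\mu\lesssim\eps^2g^{-\sigma}.
\end{equation}
The next statement allows the crowd to be prepared by a map $\Phi$, which should be thought of as opening the cracks of level $k$ to a width $\eps g_k$.

\begin{proposition}
\label{prop:cascade}
Let $\mu$ be as above and let $g_k\ge1$, with $g_k=1$ for large $k$. Suppose that $\rho$, the shifts, and a measurable map $\Phi\colon\Omega\to\Omega$ are chosen at random in such a way that $d\circ\Phi\le d$, $\abs{\Phi x-\Phi\tx}\gtrsim\abs{x-\tx}$, and
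\begin{equation}
\label{eq:prepared}
\E\bigl[\beta_k(\Phi x,\Phi\tx)\br{\Phi x-\Phi\tx}^{-3-\sigma}\bigr]\lesssim\eps\br{x-\tx}\bigl(\br{x-\tx}+g_k\bigr)^{-3-\sigma}
\end{equation}
for all $x,\tx\in\Omega$ and $k\ge0$. Then, with $\delta_k=t_*2^{3k/2}g_k^{-\sigma/2}$,
\begin{multline*}
\E\Bigl[\int\!\!\int_0^{+\infty}\abs{w_{\varsigma_{\Phi x}}}^2\diff s\diff\mu(x)+\iint H(\varsigma_{\Phi x},\varsigma_{\Phi\tx})\diff\mu(x)\diff\mu(\tx)\Bigr]\\
\lesssim t_*\ell_*^2\sum_{k\ge0}2^{-k/2}g_k^{-\sigma/2}+\mu(d\ge d_1).
\end{multline*}
\end{proposition}

\begin{proof}
The durations are admissible because $t_*\le1$. By Lemma~\ref{lemm:cascade}, the assumptions on $\Phi$, and \eqref{eq:sums}, the left-hand side is
\[
\lesssim\sum_{k\ge0}\Bigl(\delta_k\ell_k^2+\frac{\nu\eps g_k^{-\sigma}}{\ell_k\delta_k}\Bigr)+\mu(d\ge d_1).
\]
As $\nu\eps=t_*^2\ell_*^3$, both terms in the parenthesis are comparable to $t_*\ell_*^22^{-k/2}g_k^{-\sigma/2}$.
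\end{proof}

\subsection{The scaling law}

We can now determine the minimal excess for all values of the viscosity.

\begin{theorem}
\label{thm:scaling}
Assume \ref{H:room}--\ref{H:kernel}. For all $\eps\le\eps_0$ and $\nu>0$,
\[
\min_{Q\in\mathcal P_{m_0}}\En(Q)\asymp
\begin{cases}
\nu&\text{if }\nu\le\eps^2,\\
\nu^{3/4}\eps^{1/2}&\text{if }\eps^2\le\nu\le1,\\
\nu^{1/2}\eps^{1/2}&\text{if }1\le\nu\le\eps^{-1},\\
1&\text{if }\nu\ge\eps^{-1}.
\end{cases}
\]
\end{theorem}

\begin{proof}
In the two middle regimes, the right-hand side equals $t_*\ell_*^2$.

By Corollary~\ref{coro:lower} and the inequality $I(t)^2\le t\En(Q)$, every $Q$ satisfies
\[
\En(Q)\gtrsim\min\bigl\{tr^2,\ t\nu,\ \nu\eps/(rt)\bigr\}\qquad\text{for }0<t\le t_0,\ C_2\eps\le r\le r_0.
\]
We take $(t,r)=(t_0,C_2\eps)$ in the first regime, $(t,r)=(t_0t_*,\max\{C_2\eps,r_0\ell_*\})$ in the two middle ones, and $(t,r)=(t_0,r_0)$ in the last. This proves the lower bounds.

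In the middle regimes, we apply Proposition~\ref{prop:cascade} with $\mu=m_0$, $\Phi$ the identity, $g_k=1$, and uniformly distributed depth and shifts. Condition \eqref{eq:prepared} follows from \eqref{eq:random}, and $m_0(d\ge d_1)=0$. Hence, for some value of the parameters, the image of $m_0$ under $x\mapsto\varsigma_x$ has excess $\lesssim t_*\ell_*^2$.

If $\nu\le\eps^2$, we let each agent follow $x+sv(x)$ until the exit. The deviations vanish. Distances do not decrease, by \eqref{eq:concave}, and relative velocities are $\lesssim\abs{x-\tx}$. Thus $H\lesssim\nu\eps^{-2}\br{x-\tx}^{2-\alpha}$, and the excess is $\lesssim\nu$ by \eqref{eq:sums}. If $\nu\ge\eps^{-1}$, we give everyone the velocity $(1,0)$ until the exit, which has bounded excess.
\end{proof}

\begin{remark}
For fixed $\nu$, every minimizer satisfies $\int\!\int_0^\tau\abs{\dot\gamma-v(\gamma)}^2\diff t\diff Q=O(\sqrt\eps)$, and its interaction cost is $O(\sqrt\eps)$ as well. The excess tends to $0$ with $\eps$ if and only if $\nu\eps$ does. The relevant macroscopic parameter is thus $\nu\eps$, which measures the cost of a crack per unit length.
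\end{remark}

\section{Fragmentation of minimizers}
\label{sec:local}

In this section we assume \ref{H:room}--\ref{H:CS} and $\eps^2\le\nu\le\eps^{-1}$, and $Q$ is a minimizer.

\subsection{Opening cracks in a minimizer}

Let $\mu_s$ be the distribution of the agents still in the room at time $s$, that is, $\mu_s(A)=Q(\tau>s,\ \gamma(s)\in A)$. We first check that it does not concentrate.

\begin{lemma}
\label{lemm:count}
The measures $\mu_s$, $0\le s\le1$, satisfy \eqref{eq:count}.
\end{lemma}

\begin{proof}
The function $\psi(z)=\br z^{-\alpha/2}$ satisfies $\abs{\nabla\psi(z)}\lesssim\eps^{-1}\eta(z/\eps)^{1/2}$ by \ref{H:CS}. Hence
\[
\one_{s<\tau\wedge\widetilde\tau}\,\psi(\gamma(s)-\tg(s))\lesssim\psi(\gamma(0)-\tg(0))+G_s/\eps.
\]
Theorem~\ref{thm:scaling} gives $I(s)^2\le\En(Q)\lesssim\nu$. By \eqref{eq:Minkowski} and \eqref{eq:sums} for $m_0$, the right-hand side has norm $\lesssim\eps$ in $L^2(Q\otimes Q)$. Therefore $\sum_S\mu_s(S)^2\lesssim\eps^2$, where $S$ runs over the squares of a grid of mesh $\eps$. Each square is within distance $R\eps$ of $O(R^2)$ squares $S'$, and we conclude with $2\mu_s(S)\mu_s(S')\le\mu_s(S)^2+\mu_s(S')^2$.
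\end{proof}

We now construct the preparation map. Given an integer $K\ge0$, set
\begin{equation}
\label{eq:gk}
g_k=2^{2(K-k)/\alpha}\quad\text{for }0\le k\le K,\qquad g_k=1\quad\text{for }k>K.
\end{equation}
By \eqref{eq:exponents} we have $\sigma/\alpha>1/2$, and thus
\begin{equation}
\label{eq:gain}
\sum_{k\ge0}2^{-k/2}g_k^{-\sigma/2}\lesssim2^{-K/2}.
\end{equation}
With these openings, the first $K$ stages of the cascade therefore cost no more, up to a constant, than stage $K$. The next lemma shows that they can be produced by moving few agents.

\begin{lemma}
\label{lemm:Phi}
Assume that $4\eps g_0\le\ell_K$. There is a random choice of $\rho$, the shifts, and $\Phi$ satisfying the assumptions of Proposition~\ref{prop:cascade} for the sequence \eqref{eq:gk}. In addition, $\Phi x=x$ if $d(x)\ge d_2$, and, for every $x\in\Omega$, we have $\abs{\Phi x-x}\lesssim\eps g_0$ and
\begin{equation}
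\label{eq:moments}
\E\bigl[\one_{\Phi x\ne x}\br{\Phi x-x}^{p+3}\bigr]\lesssim\frac\eps{\ell_K},\qquad
\E\bigl[\one_{\Phi x\ne x}\br{\Phi x-x}^{\alpha}\bigr]\lesssim\frac{4^K\eps}{\ell_K}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$, $\varphi$, $\varphi'$ be independent and uniform. Set $\varphi_k=\varphi$ for $k\le K$ and $\varphi_k=\varphi'$ for $k>K$. Then $\mathcal G_0\subset\dots\subset\mathcal G_K$, and we call \emph{level} of $\vartheta\in\mathcal G_K$ the least $k$ such that $\vartheta\in\mathcal G_k$. For $s\ge0$, let
\[
S_k(s)=\max\{s,\ \eps g_k+s/2\}.
\]
This function maps $[0,2\eps g_k]$ onto $[\eps g_k,2\eps g_k]$ and is the identity beyond.

If $d(x)\ge\rho$, we set $\Phi x=x$. If $d(x)<\rho$, we change the coordinates of $x$ as follows. The depth $d$ becomes $\rho-S_0(\rho-d)$, which is positive since $\eps g_0\le\ell_0/4$ and we may assume $c_3\le d_1$. If $\theta=\vartheta\pm s$, where $\vartheta\in\mathcal G_K$ has level $k$ and $0\le s<2\eps g_k$, then $\theta$ becomes $\vartheta\pm S_k(s)$, with the sign $+$ if $s=0$. Other angles are unchanged. These angular intervals are disjoint because $4\eps g_0\le\ell_K$. Clearly $d\circ\Phi\le d$ and $\abs{\Phi x-x}\lesssim\eps g_0$. The map $\Phi$ preserves $\{d<\rho\}$ and its complement, and $b_k\circ\Phi=b_k$ for $0\le k\le K$.

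We claim that
\begin{equation}
\label{eq:separation}
\abs{\Phi x-\Phi\tx}\gtrsim\abs{x-\tx}+\eps g_k\one_{\beta_k(x,\tx)\ne0}\qquad\text{for }0\le k\le K.
\end{equation}
This is clear if both points lie in $\{d\ge\rho\}$. If exactly one does, their new depths differ by at least $\eps g_0$ and they have moved by $O(\eps g_0)$, which gives the claim. If neither does, their distance in each coordinate is reduced at most by a factor $2$. If moreover $\beta_k(x,\tx)\ne0$, the new angles lie in different intervals of $\mathcal G_k$, at distance at least $\eps g_k$ from $\mathcal G_k$. This proves \eqref{eq:separation}.

For $k\le K$, \eqref{eq:prepared} follows from \eqref{eq:separation} and \eqref{eq:random}. For $k>K$, we distinguish two events. The event that exactly one of the two points lies in $\{d<\rho\}$ has probability $\lesssim\abs{x-\tx}$, and so contributes $\lesssim\eps\br{x-\tx}^{-2-\sigma}$. On the event that both do, we average first over $\varphi'$, which is independent of $\rho$ and $\Phi$. By \eqref{eq:random} and \eqref{eq:separation}, the result is $\lesssim\eps\br{\Phi x-\Phi\tx}^{-2-\sigma}\lesssim\eps\br{x-\tx}^{-2-\sigma}$. Thus \eqref{eq:prepared} holds for all $k$.

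Finally, fix $x$ with $d(x)<d_2$. For $0\le k\le K$, let $\mathcal A_k$ be the event that $\theta(x)$ is within $2\eps g_k$ of $\mathcal G_k$, and add to $\mathcal A_0$ the event $\abs{d(x)-\rho}\le2\eps g_0$. Then $\Prob(\mathcal A_k)\lesssim\eps g_k/\ell_k$. If $\Phi x\ne x$, some $\mathcal A_k$ occurs, and $\br{\Phi x-x}\lesssim g_k$ for the least such $k$. For fixed $m\ge0$, this gives
\[
\E\bigl[\one_{\Phi x\ne x}\br{\Phi x-x}^m\bigr]\lesssim\sum_{k=0}^K\frac{\eps g_k^{m+1}}{\ell_k}=\frac\eps{\ell_K}\sum_{j=0}^K2^{j(2(m+1)/\alpha-1)}.
\]
The number $2(m+1)/\alpha-1$ is negative for $m=p+3$, by \eqref{eq:exponents}, and less than $2$ for $m=\alpha$. This proves \eqref{eq:moments}.
\end{proof}

\subsection{The excess after a given time}

We now compare $Q$ with a motion that is prepared during $[t/2,t]$ and follows a cascade afterwards.

\begin{lemma}
\label{lemm:recursion}
There is a constant $t_1\in(0,t_0]$ such that, for $t_*\le t\le t_1$,
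\[
\En_t(Q)\lesssim t\ell(t)^2+t^2\En_{t/2}(Q)+I(t)^2.
\]
\end{lemma}

\begin{proof}
Choose $K\ge0$ with $2^{3K/2}\le t/t_*<2^{3(K+1)/2}$. By \eqref{eq:scales},
\begin{equation}
\label{eq:K}
\ell_K\asymp\ell(t),\qquad2^{-K/2}t_*\ell_*^2\asymp t\ell(t)^2\asymp\frac{\nu\eps}{t\ell_K},\qquad
\frac{4^K\eps}{\ell_K}\lesssim\frac{\eps t^2}{\ell_*t_*^2}=\frac{\ell_*^2}\nu\,t^2\le t^2.
\end{equation}
Since $g_0\le4^K$, we have $\eps g_0\lesssim t^2\ell_K$, and Lemma~\ref{lemm:Phi} applies if $t_1$ is small.

\medskip\noindent\emph{Step 1: The competitor.}
Being a minimizer, $Q$ is concentrated on curves that are constant after their exit. We leave unchanged the curves with $\tau\le t$, and set $u=0$ for them. If $\tau(\gamma)>t$, we set $u=\Phi(\gamma(t))-\gamma(t)$ and
\[
\gamma'(s)=\begin{cases}
\gamma(s)&\text{if }s\le t/2,\\
\gamma(s)+(2s/t-1)u&\text{if }t/2\le s\le t,\\
\varsigma_{\Phi(\gamma(t))}(s-t)&\text{if }s\ge t,
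\end{cases}
\]
with the curves $\varsigma$ of Proposition~\ref{prop:cascade}. We stop $\gamma'$ when it first reaches $\partial\Omega$. Let $Q'\in\mathcal P_{m_0}$ be the image of $Q$ under $\gamma\mapsto\gamma'$. For every value of the random parameters we have $\En(Q)\le\En(Q')$, and $P_{Q'}=P_Q$ on $[0,t/2)$. Therefore
\begin{equation}
\label{eq:comparison}
\En_t(Q)\le\E\bigl[\En_t(Q')\bigr]+\E\int_{t/2}^t(P_{Q'}-P_Q)\diff s.
\end{equation}

\medskip\noindent\emph{Step 2: The cost after time $t$.}
Agents who are stopped before time $t$ only lower this cost. We can thus bound it by Proposition~\ref{prop:cascade} with $\mu=\mu_t$, which is allowed by Lemma~\ref{lemm:count}. Before the exit we have $(d\circ\gamma)'=-1-v(\gamma)\cdot w_\gamma$, so $d(\gamma(t))\le d_0+W_t$, and \eqref{eq:Minkowski} gives $\mu_t(d\ge d_1)\lesssim I(t)^2$. With \eqref{eq:gain} and \eqref{eq:K}, we obtain
\[
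\E\bigl[\En_t(Q')\bigr]\lesssim t\ell(t)^2+I(t)^2.
\]

\medskip\noindent\emph{Step 3: The deviations during $[t/2,t]$.}
Only curves with $u\ne0$ are modified. For these, $d(\gamma(t))<d_2$ and $\abs u\lesssim t^2$, and until the exit
\[
w_{\gamma'}=w_\gamma+2u/t+v(\gamma)-v(\gamma').
\]
If $\int_{t/2}^t\abs{w_\gamma}\le(d_3-d_2)/2$ and $t_1$ is small, both curves stay in $\Sigma$ during $[t/2,t]$, so that $\abs{v(\gamma)-v(\gamma')}\lesssim\abs u$. Otherwise $\int_{t/2}^t\abs{w_\gamma}^2\gtrsim1$, and we use $\abs{v(\gamma)-v(\gamma')}\le2$. In both cases,
\[
\int_{t/2}^t\abs{w_{\gamma'}}^2\diff s\lesssim\int_{t/2}^t\abs{w_\gamma}^2\diff s+\frac{\abs u^2}t.
\]
By \eqref{eq:moments}, the deviations contribute $\lesssim(\eps/\ell_K)\bigl(\En_{t/2}(Q)+\eps^2/t\bigr)$ to the last term of \eqref{eq:comparison}. By \eqref{eq:K} and $\eps^2\le\nu$, this is $\lesssim t^2\En_{t/2}(Q)+t\ell(t)^2$.

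\medskip\noindent\emph{Step 4: The interactions during $[t/2,t]$.}
If two modified curves are in the room at a time $s\le t$, so are the original ones, and their interaction is unchanged unless $u\ne0$ or $\widetilde u\ne0$. Consider such a pair, and set $z=\gamma-\tg$, $z'=\gamma'-\tg'$, and $\Lambda=\max\{\br u,\br{\widetilde u}\}$. Then
\[
\br z\lesssim\Lambda\br{z'},\qquad\abs{\dot z'}\lesssim\abs{\dot z}+\eps\Lambda/t.
\]
By \ref{H:kernel}, we have $\eta(z'/\eps)\lesssim\Lambda^m\br z^{-m}$ for every $m\in[0,\alpha]$. We use this with $m=\alpha$, together with \ref{H:CS}, and with $m=p+1$, to get
\[
\eta(z'/\eps)\abs{\dot z'}^2\lesssim\Lambda^\alpha\,\eta(z/\eps)\abs{\dot z}^2+\Lambda^{p+3}\,\frac{\eps^2}{t^2}\br z^{-p-1}.
\]
On the right-hand side only $\Lambda$ is random. On the event that $u\ne0$ or $\widetilde u\ne0$, we have $\Lambda^m\le\one_{u\ne0}\br u^m+\one_{\widetilde u\ne0}\br{\widetilde u}^m$, so \eqref{eq:moments} applies. Since $p+1>2$, Lemma~\ref{lemm:count} and \eqref{eq:sums} show that the interactions contribute
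\[
\lesssim\frac{4^K\eps}{\ell_K}\,\En_{t/2}(Q)+\frac\eps{\ell_K}\cdot\frac\nu{\eps^4}\cdot\frac{\eps^2}{t^2}\cdot t\eps^2\lesssim t^2\En_{t/2}(Q)+t\ell(t)^2
\]
to the last term of \eqref{eq:comparison}, where we used \eqref{eq:K} again. Adding the bounds of Steps 2--4 concludes the proof.
\end{proof}

Together with the lower bounds of Section~\ref{sec:lower}, this inequality determines how the excess is distributed in time.

\begin{theorem}
\label{thm:local}
Assume \ref{H:room}--\ref{H:CS}. There is a constant $t_2>0$ such that, if $\eps\le\eps_0$ and $\eps^2\le\nu\le\eps^{-1}$, then every minimizer $Q$ satisfies
\[
\En_t(Q)\asymp t\ell(t)^2=(\nu\eps)^{2/3}t^{-1/3}\qquad\text{and}\qquad I(t)\asymp t\ell(t)
\]
for all $t$ with $t_*\le t\le t_2$.
\end{theorem}

\begin{proof}
Let
\[
A=\sup_{0<t\le t_1}\frac{\En_t(Q)}{t\ell(t)^2}.
\]
This number is finite because $t\ell(t)^2$ is decreasing. For the same reason, Theorem~\ref{thm:scaling} shows that the quotient is $\lesssim1$ for $t\le t_*$. We apply the Cauchy--Schwarz inequality on the intervals $[2^{-j}t,2^{1-j}t]$. As $s\ell(s)$ is proportional to $s^{1/3}$, we get, for $t\le t_1$,
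\[
I(t)\le\sum_{j\ge1}\bigl(2^{-j}t\,\En_{2^{-j}t}(Q)\bigr)^{1/2}\le\sqrt A\sum_{j\ge1}2^{-j}t\,\ell(2^{-j}t)\lesssim\sqrt A\,t\ell(t).
\]
Lemma~\ref{lemm:recursion} now gives $A\le C(1+t_1A)$, with a constant $C$ that remains valid if $t_1$ is decreased. Taking $t_1\le1/(2C)$, we find $A\le2C$. Both upper bounds thus hold for $t\le t_1$.

For $t_*\le t\le t_1$, Corollary~\ref{coro:lower} with $r=\max\{C_2\eps,r_0\ell(t)\}\asymp\ell(t)$ yields $I(t)\gtrsim t\ell(t)$, because $\ell(t)\le\sqrt\nu$ and $\nu\eps/\ell(t)=t^2\ell(t)^2$. Hence there are constants $c,C'>0$ such that, whenever $\lambda\ge1$ and $t_*\le t\le t_1/\lambda$,
\[
\sqrt{\lambda t\,\En_t(Q)}\ge I(\lambda t)-I(t)\ge\bigl(c\lambda^{1/3}-C'\bigr)t\ell(t).
\]
We fix $\lambda$ so that the last parenthesis is at least $1$, and take $t_2=t_1/\lambda$.
\end{proof}

\subsection{The width of the flocks}

We now translate Theorem~\ref{thm:local} into a statement about trajectories. Recall from Definition~\ref{def:pairs} that $\Prob_y$ selects two agents whose starting points differ by $y$, up to $\eps/4$. The vector $X_t-\widetilde X_t$ is the change in their relative position between times $0$ and $t$.

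\begin{theorem}
\label{thm:flocks}
Assume \ref{H:room}--\ref{H:CS}. There are constants $c,C>0$ with the following property. Let $\eps\le\eps_0$ and $\eps^2\le\nu\le\eps^{-1}$, let $Q$ be a minimizer, and suppose that $Ct_*\le t\le t_2$ and $\eps(1+\nu)\le r\le\ell(t)$.
\begin{enumerate}
\item For every $y$ with $\abs y=r$ and every $\zeta>0$,
\[
\Prob_y\bigl(\abs{X_t-\widetilde X_t}>\zeta\bigr)\lesssim\frac r{\ell(t)}\Bigl(1+\frac{\sqrt{\eps\ell(t)}}\zeta\Bigr).
\]
\item In the transverse direction $n$,
\[
\Prob_{rn}\bigl(\abs{X_t-\widetilde X_t}>\zeta\bigr)\asymp\frac r{\ell(t)}\qquad\text{for all }\zeta\in\bigl[\sqrt{\eps\ell(t)},\ c\,t\ell(t)\bigr].
\]
The ratio between the endpoints of this interval is at least $c(t/t_*)^{2/3}\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\ell=\ell(t)$. By \eqref{eq:scales},
\begin{equation}
\label{eq:window}
\ell\le(t_*/t)^{2/3},\qquad\frac{\sqrt{\eps\ell}}{t\ell}=\frac\ell{\sqrt\nu}\le(t_*/t)^{2/3}.
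\end{equation}
In particular $\ell\le r_0$ if $C$ is large. Theorem~\ref{thm:local} gives $I(t)^2\lesssim t^2\ell^2=\nu\eps/\ell$. By Lemma~\ref{lemm:neighbors}(a) and \eqref{eq:Minkowski}, the probability that $X_t\ne Y_t$ or $\widetilde X_t\ne\widetilde Y_t$ is $\lesssim I(t)^2\lesssim r/\ell$. Lemma~\ref{lemm:chains}(a) then yields
\begin{equation}
\label{eq:truncated}
\E_y\bigl[\abs{X_t-\widetilde X_t}\wedge\zeta\bigr]\lesssim\frac r\ell\bigl(\sqrt{\eps\ell}+\zeta\bigr).
\end{equation}
By Markov's inequality, this proves (a) and the upper bound in (b).

It remains to prove the lower bound for $\zeta=ct\ell$. Let $N=\lceil C_3\ell/r\rceil$, where the constant $C_3\ge1$ is so large that $Nr\ge C_2\eps$ and $I(t)\le tNr/C_2$. The constant $c$ is chosen below, independently of $C$. By \eqref{eq:window}, we can then take $C$ so large that $Nr\le2C_3\ell\le r_0$ and $cC^{2/3}\ge1$, whence $\zeta\ge\sqrt{\eps\ell}$.

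Draw $x$ uniformly in $B_1$, and then independent curves $\gamma_0,\dots,\gamma_N$, where $\gamma_j$ has law $Q_{x+jrn}$. Let $\Delta_j=\abs{X_t(\gamma_j)-X_t(\gamma_{j-1})}$. By Lemma~\ref{lemm:chains}(b), applied at the distance $Nr$,
\[
\Prob\Bigl(\sum_j\Delta_j\ge c_2tNr\Bigr)\ge\frac12.
\]
Since $B_1+jrn\subset B_2$, the law of each pair $(\gamma_{j-1},\gamma_j)$ is at most $4$ times the law of $(\gamma,\tg)$ under $\Prob_{rn}$. Thus \eqref{eq:truncated} gives $\E\sum_j(\Delta_j\wedge\zeta)\lesssim Nr\zeta/\ell=c\,tNr$. For $c$ small enough, it follows that
\[
\Prob\Bigl(\sum_j(\Delta_j\wedge\zeta)\ge c_2tNr\Bigr)\le\frac14.
\]
With probability at least $1/4$, the two sums differ, and so some $\Delta_j$ exceeds $\zeta$. Therefore $4N\,\Prob_{rn}(\abs{X_t-\widetilde X_t}>\zeta)\ge1/4$, and we conclude since $N\lesssim\ell/r$.
\end{proof}

\begin{remark}
Under the free motion, the relative position of two agents at transverse distance $r\gg\eps$ changes by an amount of order $tr$. For a minimizer, the probability in (b) has the same order over a wide range of thresholds, and is proportional to $r$. These are the statistics of a staircase, with almost flat steps of width of order $\ell(t)$ separated by jumps of order $t\ell(t)$, and this is the sense in which we speak of flocks. The theorem gives no upper bound on their length in the walking direction.
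\end{remark}

\begin{remark}
\label{remk:N}
Let $m_0$ be the empirical measure of $N$ points satisfying \ref{H:crowd}. The potential of the $N$-player game of \cite[Section~5]{MPS} is the restriction of $\mathcal J$ to empirical measures of $N$ trajectories. Each of our competitors is the image of $m_0$ or of $Q$ under a map, and so remains in this class. Theorems~\ref{thm:scaling}, \ref{thm:local}, and \ref{thm:flocks} therefore hold, with the same proofs and constants, for the Nash equilibria that minimize the $N$-player potential.
\end{remark}

\begin{remark}
The lower bound on $\eta$ in \ref{H:CS} enters only through Lemma~\ref{lemm:count} and Step~4 of Lemma~\ref{lemm:recursion}. We do not know whether Theorems~\ref{thm:local} and \ref{thm:flocks} remain true for compactly supported kernels, or for $5<\alpha\le10$.
\end{remark}

\section{Application to symmetry breaking and non-uniqueness}
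\label{sec:symmetry}

We conclude with a circular room. A rotation invariant measure $Q$ may use mixed strategies, and one could hope to imitate a cascade by randomizing the positions of the cracks. The next result shows that this is not possible.

\begin{theorem}
\label{thm:symmetry}
Assume \ref{H:room}--\ref{H:kernel} and $\eps\le\eps_0$. Suppose that $\Omega$ is a disk centered at the origin and that $\eta$ and $m_0$ are rotation invariant.
\begin{enumerate}
\item There exists a rotation invariant equilibrium.
\item Every rotation invariant $Q\in\mathcal P_{m_0}$ of finite potential satisfies $\En(Q)\gtrsim\nu\wedge1$.
\item There is a constant $C$ such that, if $C\eps^2\le\nu\le(C\eps)^{-1}$, then no minimizer is rotation invariant, and the game has a continuum of equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The invariant elements of $\mathcal P_{m_0}$ form a closed convex set, which contains the free motion. By Proposition~\ref{prop:MPS}, $\mathcal J$ has a minimizer $Q$ on this set. Let $Q'\in\mathcal P_{m_0}$ have finite potential, and let $\overline{Q'}$ be its average over all rotations. This is an invariant element of $\mathcal P_{m_0}$, and its potential is finite because $L$ is invariant. Since $F(\cdot,Q)$ is invariant,
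\[
\int F(\cdot,Q)\diff(Q'-Q)=\int F(\cdot,Q)\diff(\overline{Q'}-Q)\ge0.
\]
Thus $Q$ is an equilibrium by Proposition~\ref{prop:MPS}.

(b) Take $t=t_0$, and let $O$ be a rotation by an angle $\asymp\eps$ that moves the points of $\Omega$ by at most $\eps/8$. Draw $x$ uniformly in $B_1$, and then $\gamma$ and $\tg$ independently with law $Q_x$. As $Q$ is invariant, Lemma~\ref{lemm:neighbors}(b) applies to both $(\gamma,\tg)$ and $(O\gamma,\tg)$. We have $Y_t(O\gamma)=OY_t(\gamma)$ and $\abs{OY_t-Y_t}\asymp\eps\abs{Y_t}$. Taking $\zeta=\eps$ and using the triangle inequality, we obtain
\[
\E\bigl[\abs{Y_t}\wedge1\bigr]\lesssim I(t)/\sqrt\nu+I(t)^2/\nu.
\]
On the other hand, Lemma~\ref{lemm:neighbors}(a) and \eqref{eq:Minkowski} give $t_0\lesssim\E[\abs{Y_t}\wedge1]+I(t)$. Hence $I(t_0)\gtrsim\sqrt\nu\wedge1$, and (b) follows.

(c) By Theorem~\ref{thm:scaling}, the minimal excess is $\lesssim t_*(\nu\wedge1)$, and $t_*\le C^{-1/4}$ in the given range. For $C$ large, (b) shows that a minimizer cannot be invariant. The rotations preserving it then form a proper closed subgroup of the circle, which is finite. Its rotated copies are thus a continuum of distinct minimizers, and each of them is an equilibrium.
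\end{proof}

\begin{remark}
For fixed $\nu$, the excess of a symmetric equilibrium is larger than that of a minimizer by a factor of order at least $\eps^{-1/2}$. In particular, the upper bound of Theorem~\ref{thm:scaling} does not hold for all equilibria, and the selection by the potential is needed in our description of the crowd.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACO} G.~Alberti, R.~Choksi, and F.~Otto. Uniform energy distribution for an isoperimetric problem with long-range interactions. \emph{J. Amer. Math. Soc.}, 22:569--605, 2009.

\bibitem{BC} M.~Bardi and P.~Cardaliaguet. Convergence of some mean field games systems to aggregation and flocking models. \emph{Nonlinear Anal.}, 204:112199, 2021.

\bibitem{Chen} J.~Chen. Exact fragmentation and terminal-cluster selection in one-dimensional finite-range normalized alignment. arXiv:2609.07992, 2026.

\bibitem{Conti} S.~Conti. Branched microstructures: scaling and asymptotic self-similarity. \emph{Comm. Pure Appl. Math.}, 53:1448--1474, 2000.

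\bibitem{CS} F.~Cucker and S.~Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control}, 52:852--862, 2007.

\bibitem{Gobbino} M.~Gobbino. Finite difference approximation of the Mumford--Shah functional. \emph{Comm. Pure Appl. Math.}, 51:197--228, 1998.

\bibitem{Grady} D.~E. Grady. Local inertial effects in dynamic fragmentation. \emph{J. Appl. Phys.}, 53:322--325, 1982.

\bibitem{GH} P.~Grover and M.~Huo. Phase transition in a kinetic mean-field game model of inertial self-propelled agents. \emph{Chaos}, 34:123111, 2024.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{KM} R.~V. Kohn and S.~M\"uller. Surface energy and microstructure in coherent phase transitions. \emph{Comm. Pure Appl. Math.}, 47:405--435, 1994.

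\bibitem{LW} A.~Lachapelle and M.-T. Wolfram. On a mean field game approach modeling congestion and aversion in pedestrian crowds. \emph{Transp. Res. Part B}, 45:1572--1589, 2011.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Lipton} R.~Lipton. Dynamic brittle fracture as a small horizon limit of peridynamics. \emph{J. Elasticity}, 117:21--50, 2014.

\bibitem{MPS} G.~Mazanti, L.~Pfeiffer, and S.~Sadeghi Arjmand. A variational mean field game of controls with free final time and pairwise interactions. arXiv:2602.17447, 2026.

\bibitem{MS} G.~Mazanti and F.~Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29:1413--1464, 2019.

\bibitem{MPT} J.~Morales, J.~Peszek, and E.~Tadmor. Flocking with short-range interactions. \emph{J. Stat. Phys.}, 176:382--397, 2019.

\bibitem{SS} F.~Santambrogio and W.~Shim. A Cucker--Smale inspired deterministic mean field game with velocity interactions. \emph{SIAM J. Control Optim.}, 59:4155--4187, 2021.

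\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{ZZ} X.~Zhang and T.~Zhu. Complete classification of the asymptotical behavior for singular C-S model on the real line. arXiv:1909.04439, 2019.

\end{thebibliography}

\end{document}
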